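# Sharp Limits on Random Effects Selection in Linear Mixed-Effects Models with Rank-Deficient Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oracle theory of Bondell, Krishna and Ghosh (2010) assumes that a positive fraction of subjects have a random effects design matrix of full rank. We determine how far this assumption can be weakened, and at what cost. We consider Gaussian models of fixed dimension with $m$ subjects and bounded designs. At most $s\ge2$ of $q\ge2s-1$ candidate random effects are active. They may be arbitrarily correlated, and their standard deviations are at least $\tau$. If the design identifies all covariance matrices with at most $s$ active effects, uniformly consistent selection is possible when $m\tau^\nu\to\infty$, and we find the exact worst-case exponent $\nu$ in three settings. With no rank assumption it is $4^{s-1}$. If every $\rho$ columns are linearly independent for a positive fraction of subjects, $2\le\rho\le2s-2$, it is $2^{2s-\rho}$. If this holds for all subjects and $s\le\rho\le2s-2$, it is $4\lceil s-\rho/2\rceil$. The lower bounds hold for every procedure, on designs where the oracle estimates the covariance matrix uniformly at the usual rate.

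*Keywords:* Facial reduction; Identifiability; Kruskal rank; Linear mixed model; Minimax lower bound; Variable selection.

## 1 Introduction

Linear mixed-effects (LME) models (Laird and Ware, 1982) describe clustered data by letting some regression coefficients vary between subjects. There are often more candidate random effects than observations per subject. No single subject then determines the covariance structure, which must be pieced together from subjects with different designs.

As an example, suppose that each subject follows a random quadratic curve, and we wish to know whether it runs in age or in calendar time. The two clocks differ by an offset that varies between subjects. With independent standard normal $\xi_1,\xi_2$, the curve $\xi_1(1-\tau^2t^2/2)+\xi_2\tau t$ has covariance function

$$1-\tau^2(t-u)^2/2+\tau^4t^2u^2/4 .$$

Only the last term changes when the clock is shifted. About $\tau^{-4}$ subjects reveal that a random slope is present, but about $\tau^{-8}$ are needed to tell which slope it is. We ask how much worse this can become.

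To fix notation, for subjects $i=1,\dots,m$ let

$$y_i=X_i\beta+Z_ib_i+\varepsilon_i,\qquad b_i\sim N(0,\Psi),\quad \varepsilon_i\sim N(0,\sigma^2I_{n_i}). \tag{1.1}$$

Here $X_i$ is $n_i\times p$, $Z_i$ is $n_i\times q$, and $(X_i,Z_i)$, $b_i$ and $\varepsilon_i$ are independent. Random effect $j$ is active if $\Psi_{jj}>0$.

Bondell, Krishna and Ghosh (2010) selected both kinds of effects through one penalized likelihood. Their condition (ii) asks that $Z_i$ have full rank, which we read as full column rank, for a positive fraction of subjects. They note that weaker conditions should suffice, and their third simulation has $n_i=5$ and $q=10$. Related methods were developed by Ibrahim et al. (2011), Fan and Li (2012) and Ahn, Zhang and Lu (2012).

More recent work allows $n_i<q$. Hermann and Holzmann (2023) prove selection consistency with one observation per subject, when the linear map from $\Psi$ to the response variances is injective. They also note that semidefiniteness can force a variance to vanish when injectivity fails. Chen, Wang and Yu (2026) obtain finite-sample guarantees under irrepresentability and minimum eigenvalue conditions, in an analysis that drops the semidefinite constraint. Identifiability is studied by Wang (2013), and inference near the boundary by Ekvall and Bottai (2025). To our knowledge, selection rates under identifiability alone have not been determined.

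For sparse fixed effects, identifiability is a linear condition and always yields the rate $m^{-1/2}$. Random effects differ because a zero variance removes a whole row and column of $\Psi$. This can identify a model that linear equations leave undetermined. The mechanism is unstable, since a variance of size $\epsilon$ permits covariances of size $\sqrt\epsilon$, and such losses can compound.

In semidefinite programming this compounding is described by facial reduction (Borwein and Wolkowicz, 1981) and by the error bound of Sturm (2000); see Drusvyatskiy and Wolkowicz (2017). Our Lemma 1 and Theorem 1(a) adapt Sturm's argument, and the repeated squaring in Example 2 comes from his example. We add the exact dependence on the rank of the design, and the change from exponential to linear growth when every subject has sufficient rank. We also construct mixed model designs that attain the bounds while identifying every sparse model. Rates that deteriorate with model size are known in finite mixtures as well (Heinrich and Kahn, 2018).

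Section 2 formulates the problem and Section 3 gives a selection procedure. Section 4 states the results, Section 5 describes the least favorable designs, and Section 6 concludes. The proofs are in the Appendix.

## 2 The Sparse Linear Mixed-Effects Model

Fix $p$, $s\ge2$ and $q\ge2s-1$. The pairs $(X_i,Z_i)$ are independent draws from a law that we call the design. We assume throughout the regularity conditions of Appendix A.1, which bound the cluster sizes and covariates and ensure that $\beta$ and $\sigma^2$ are identified.

For symmetric $\Delta$ define

$$\|\Delta\|_Z^2=E\|Z_i\Delta Z_i'\|^2,\qquad \mathcal N=\{\Delta:\|\Delta\|_Z=0\},$$

where $\|\cdot\|$ is the Frobenius norm. The support of $\Psi$ is its set of active effects. Let $\mathcal P_s$ be the set of positive semidefinite matrices with support of size at most $s$. The design is *identifiable* if no two distinct members of $\mathcal P_s$ differ by an element of $\mathcal N$.

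A matrix has *Kruskal rank* at least $\rho$ if every $\rho$ of its columns are linearly independent (Kruskal, 1977). The condition of Bondell et al. says that $Z_i$ has Kruskal rank $q$ with positive probability. It implies $\mathcal N=\{0\}$.

### 2.1 The Selection Exponent

Fix $M\ge1$. Let $\Theta(\tau,\delta)$ consist of the parameters with $\Psi\in\mathcal P_s$, $\Psi\preceq MI$ and $M^{-1}\le\sigma^2\le M$, such that every nonzero $\Psi_{jj}$ is at least $\tau^2$ and every nonzero $|\beta_j|$ is at least $\delta$.

We consider sequences with $\tau_m\to0$ and $m\delta_m^2\to\infty$. A procedure is *uniformly consistent* if its probability of selecting a wrong set of fixed or random effects tends to zero uniformly on $\Theta(\tau_m,\delta_m)$. A design has *exponent* $\nu$ if such a procedure exists exactly when $m\tau_m^\nu\to\infty$.

## 3 Selection and Estimation

Let $\bar\beta$ be the ordinary least squares estimate and put $r_i=y_i-X_i\bar\beta$. Select the fixed effects with $|\bar\beta_j|>\delta_m/2$. Select as random effects the support of $\hat\Psi$, where $(\hat\Psi,\hat\sigma^2)$ minimizes

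$$\sum_{i=1}^m\|r_ir_i'-Z_i\Psi Z_i'-\sigma^2I\|^2 \tag{3.1}$$

over the compact set of values allowed by $\Theta(\tau_m,\delta_m)$. This is a moment criterion of the kind used by Ahn et al. (2012). Finally, refit the selected model by maximum likelihood.

## 4 Asymptotic Properties

**Theorem 1.** *Let the design be identifiable and satisfy the conditions of Appendix A.1. The procedure of Section 3 is uniformly consistent if $m\tau_m^\nu\to\infty$, where*

*(a) $\nu=4^{s-1}$, with no rank assumption;*

*(b) $\nu=2^{2s-\rho}$, if $2\le\rho\le2s-2$ and $Z_i$ has Kruskal rank at least $\rho$ with positive probability;*

*(c) $\nu=4\lceil s-\rho/2\rceil$, if $s\le\rho\le2s-2$ and $Z_i$ has Kruskal rank at least $\rho$ with probability one.*

**Theorem 2.** *Let $s\ge2$ and $q\ge2s-1$. For each case of Theorem 1 and each permitted $\rho$, there is a design satisfying its hypotheses and a constant $c$ such that, for all small $\tau$, all $\delta$, all $m$ and every procedure,*

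$$\sup_{\Theta(\tau,\delta)}P(\text{the selected random effects are wrong})\ge\tfrac14\exp(-cm\tau^\nu). \tag{4.1}$$

*This design therefore has exponent exactly $\nu$. It includes an intercept, and its clusters have size $\rho$, with $\rho=2$ in case (a).*

**Remark 1.** No design has exponent below 4, as one sees by comparing $\Psi=0$ with a single variance $\tau^2$. For identifiable designs, Kruskal rank $2s-2$ guarantees this best value, whatever the fixed number $q$ of candidates. For $s\ge3$, Kruskal rank $2s-3$ does not. Table 1 gives the exponents for $s=6$, the number of random effects selected in the main data analysis of Bondell et al.

*Table 1: Worst-case exponent $\nu$ over identifiable designs when $s=6$.*

| Kruskal rank $\rho$ | 10 | 9 | 8 | 7 | 6 | 4 | 2 |
|---|---|---|---|---|---|---|---|
| For a positive fraction of subjects | 4 | 8 | 16 | 32 | 64 | 256 | 1024 |
| For all subjects | 4 | 8 | 8 | 12 | 12 | open | open |

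**Remark 2.** Take $\tau_m=\delta_m=1/\log m$. Every fixed parameter in $\Theta(0,0)$ eventually lies in $\Theta(\tau_m,\delta_m)$. By Theorem 1(a), the refitted estimator then equals the oracle estimator with probability tending to one. Without identifiability, no estimator is consistent at every parameter. Identifiability is thus the weakest possible replacement for condition (ii).

**Remark 3.** On an identifiable design, an oracle that minimizes (3.1) on the true support estimates $\Psi$ uniformly at rate $m^{-1/2}$; see (A.1) and the nested case after it. The two matrices used to prove (4.1) differ by at least $\tau^2$ in a diagonal entry. On those designs, therefore, no estimator has a uniform rate better than $m^{-2/\nu}$.

The last result shows that the slow rates require strongly correlated random effects.

**Theorem 3.** *Restrict $\Theta(\tau,\delta)$ to matrices whose active block has all eigenvalues at least $\tau^2$. Then every identifiable design satisfying the conditions of Appendix A.1 has exponent 4.*

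## 5 Least Favorable Designs

Put $k=s-1$ and $r=2s-1-\rho$. Label the intercept by $0$, and let $A$ and $B$ be disjoint sets of $k$ further effects. The competing supports will be $\{0\}\cup A$ and $\{0\}\cup B$.

Write $\mathbb R^A$ for the coordinate subspace indexed by $A$. Take generic bases $(a_j)$ of $\mathbb R^A$ and $(\tilde a_j)$ of $\mathbb R^B$, meaning bases outside the zero set of a nonzero polynomial specified in Appendix A.3. We describe a row $z'$ of $Z_i$ through $z_0=1$, $x_j=a_j'z$ and $\tilde x_j=\tilde a_j'z$. Coordinates not specified below, including those outside $\{0\}\cup A\cup B$, are denoted by $\omega$ and are independent uniform on $[0,1]$. Any $X_i$ satisfying the regularity conditions may be used.

1. **Example 1** ($s\le\rho\le2s-2$, so $1\le r\le k$). Each subject has an offset $g$ and $\rho$ observation times, all independent uniform on $[0,1]$. At time $t$,
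$$x_j=(t+g)^j,\qquad \tilde x_j=t^j,\qquad j=1,\dots,r.$$
This extends the example of Section 1.

2. **Example 2** ($2\le\rho\le2s-2$, so $1\le r\le2k-1$). Let $h=\min(r,2k-r)$, and call $1,\dots,r$ levels. Levels $1,\dots,h$ use both $A$ and $B$. The remaining levels, an even number, alternately use only $A$ and only $B$, starting with $A$. Each set is used $\min(r,k)$ times. Relabel the bases so that each level has its own $a_j$ if it uses $A$, and its own $\tilde a_j$ if it uses $B$. Set a missing vector to zero.

   Put $\mu_j=0,-1,1$ for levels using both sets, only $A$, and only $B$, respectively. Define
$$u_j=z_0+x_j-\tilde x_j,\qquad w_j=x_j+\tilde x_j+\mu_jz_0 .$$
With probability $1/2$, $Z_i$ is a fixed matrix $Z^*$. Its rows form a basis of $\{u_1=\dots=u_r=0\}\subset\mathbb R^{2s-1}$, and any further columns are appended in general position. Otherwise $Z_i$ has $\rho$ identical rows, in which $u_1,w_1,\dots,w_h$ are independent uniform on $[0,1]$ and
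$$u_{j+1}=u_jw_j,\qquad j<r. \tag{5.1}$$

Example 1 attains case (c). Example 2 attains case (b), and with $\rho=2$ it attains case (a).

## 6 Discussion

The full rank condition can be replaced by identifiability without losing the pointwise oracle property. The number of subjects needed for uniform selection can then grow from order $\tau^{-4}$ to order $\tau^{-4^{s-1}}$. Exponential growth of $\nu$ requires subjects whose designs have Kruskal rank below $s$. When there are none, polynomial curves on two clocks are already the worst case.

These are worst-case statements in fixed dimension, with constants that depend on the design. Many rank-deficient designs have $\mathcal N=\{0\}$ and exponent 4. The lower bounds apply to all penalized methods, but our upper bounds use a search over supports, and we do not claim that the Cholesky penalty attains them. We have not determined the exact exponent when all subjects are required to have Kruskal rank at least $\rho$ with $\rho<s$.

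## APPENDIX A

### A.1 Regularity Conditions

(R1) The cluster sizes and the entries of $X_i$ and $Z_i$ are bounded.

(R2) $E(X_i'X_i)$ is positive definite.

(R3) No symmetric $\Delta$ satisfies $Z_i\Delta Z_i'=I$ almost surely.

Condition (R3) holds if the support of the law of $Z_i$ contains a matrix with two equal rows, as it does in both examples.

Below, $c$ denotes positive constants that depend only on the design, $s$ and $M$. We write $\mathbb S(V)$ for the symmetric matrices with range in $V$, and $e_j$ for the coordinate vectors. We often use the fact that a linear map vanishing on the kernel of a seminorm is bounded by a multiple of that seminorm.

### A.2 Proof of Theorem 1

By (R1) and (R2), $\bar\beta-\beta=O_p(m^{-1/2})$ uniformly. Hence the fixed effects are selected correctly with probability tending uniformly to one.

Write $\theta=(\Psi,\sigma^2)$ and $\mathcal A_i\theta=Z_i\Psi Z_i'+\sigma^2I$. Minimality in (3.1) gives

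$$\sum_i\|\mathcal A_i(\hat\theta-\theta)\|^2\le2\Big\langle\sum_i\mathcal A_i^*(r_ir_i'-\mathcal A_i\theta),\ \hat\theta-\theta\Big\rangle .$$

With $\beta$ in place of $\bar\beta$, the sum on the right has independent centered terms of bounded variance. Using $\bar\beta$ changes it by $O_p(\sqrt m)$, so it is uniformly $O_p(\sqrt m)$. Both sides depend only on the component of $\hat\theta-\theta$ orthogonal to $\mathcal N\times\{0\}$. On that orthogonal complement, $E\mathcal A_i^*\mathcal A_i$ is positive definite by (R3). The law of large numbers now gives, uniformly,

$$\|\hat\Psi-\Psi\|_Z=O_p(m^{-1/2}). \tag{A.1}$$

It therefore suffices to prove the following. If $\Psi$ and $\tilde\Psi$ are allowed by $\Theta(\tau,\delta)$ and have supports $S\ne T$, then

$$\tau^2\le c\,\epsilon^{4/\nu},\qquad\text{where }\epsilon=\|\Psi-\tilde\Psi\|_Z . \tag{A.2}$$

There are finitely many pairs $(S,T)$, so we fix one. Note that $0<\epsilon\le c$.

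Suppose the supports are nested, say $T\subset S$. Every element of $\mathbb S(\mathbb R^S)$ is a difference of two members of $\mathcal P_s$, so $\|\cdot\|_Z$ is a norm on that space and $\tau^2\le c\epsilon$. Suppose instead that they are disjoint. The seminorm of the difference is positive on the compact set of semidefinite pairs in $\mathbb S(\mathbb R^S)\times\mathbb S(\mathbb R^T)$ with total trace one, and again $\tau^2\le c\epsilon$. We may thus assume that $A=S\setminus T$, $B=T\setminus S$ and $C=S\cap T$ are all nonempty.

For subspaces $U\subseteq\mathbb R^A$ and $\tilde U\subseteq\mathbb R^B$, let $P$ and $\tilde P$ be the orthogonal projections onto $\mathbb R^C\oplus U$ and $\mathbb R^C\oplus\tilde U$. Define

$$v(U,\tilde U)=\operatorname{tr}(I-P)\Psi+\operatorname{tr}(I-\tilde P)\tilde\Psi,\qquad f(U,\tilde U)=\|\Psi-P\Psi P\|+\|\tilde\Psi-\tilde P\tilde\Psi\tilde P\| .$$

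Since $\Psi^2\preceq M\Psi$ and $\tilde\Psi^2\preceq M\tilde\Psi$, we have $f\le c\sqrt v$. Both quantities vanish at $(\mathbb R^A,\mathbb R^B)$, and $v\ge\tau^2$ if $U$ or $\tilde U$ is zero. All subspaces constructed below depend only on the design and on $(S,T)$.

**Lemma 1.** *If $(U,\tilde U)\ne(0,0)$, there is a strictly smaller pair $(U_1,\tilde U_1)$ with $v(U_1,\tilde U_1)\le c\{\epsilon+f(U,\tilde U)\}$.*

*Proof.* Let $\mathcal L$ be the space of pairs $(\Phi,\tilde\Phi)\in\mathbb S(\mathbb R^C\oplus U)\times\mathbb S(\mathbb R^C\oplus\tilde U)$ with $\Phi-\tilde\Phi\in\mathcal N$. No such pair has both $\Phi_{AA}$ positive definite on $U$ and $\tilde\Phi_{BB}$ positive definite on $\tilde U$. Otherwise, adding a large multiple of the identity on $\mathbb R^C$ to both matrices would contradict identifiability.

By separation, there is a nonzero semidefinite pair $(G,\tilde G)\in\mathbb S(U)\times\mathbb S(\tilde U)$ such that $\langle G,\Phi\rangle+\langle\tilde G,\tilde\Phi\rangle$ vanishes on $\mathcal L$. On the whole product space this functional is then bounded by $c\|\Phi-\tilde\Phi\|_Z$. Evaluating it at $(P\Psi P,\tilde P\tilde\Psi\tilde P)$ gives

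$$\langle G,\Psi\rangle+\langle\tilde G,\tilde\Psi\rangle\le c(\epsilon+f).$$

Take $U_1=U\cap\ker G$ and $\tilde U_1=\tilde U\cap\ker\tilde G$. The semidefinite matrix $I-P+G$ has kernel $\mathbb R^C\oplus U_1$, so $I-P_1\preceq c(I-P+G)$. The same holds on the other side, and $v\le cf$ completes the proof. □

**Case (a).** Start from $(\mathbb R^A,\mathbb R^B)$ and apply Lemma 1 repeatedly. After $j$ steps, $v\le c\,\epsilon^{2^{1-j}}$. One of the two subspaces is zero after at most $|A|+|B|-1\le2s-3$ steps. This proves (A.2).

**Case (b).** Put $r=2s-1-\rho$, so that $4/\nu=2^{1-r}$. Fix a realization $Z$ of Kruskal rank at least $\rho$ with $ZNZ'=0$ for all $N\in\mathcal N$. Then $\|Z(\Psi-\tilde\Psi)Z'\|\le c\epsilon$. Let $F=\Pi Z$, where $\Pi$ projects onto $(Z\mathbb R^C)^\perp$, and set

$$\mathcal J(U,\tilde U)=\{(u,\tilde u)\in U\times\tilde U:Fu=F\tilde u\}.$$

By *matching* we mean replacing $(U,\tilde U)$ by the two coordinate projections $(U_1,\tilde U_1)$ of $\mathcal J$. This leaves $\mathcal J$ unchanged. We claim that

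$$v(U_1,\tilde U_1)\le c\{\epsilon+v(U,\tilde U)\}. \tag{A.3}$$

Let $R$ project onto $(F\tilde U)^\perp$. Since $RF\tilde P=0$,

$$\operatorname{tr}(RF\Psi F'R)\le c\epsilon+\operatorname{tr}(RF\tilde\Psi F'R)\le c(\epsilon+v).$$

The kernel of $I-P+F'RF$ is $\mathbb R^C\oplus U_1$. This and the symmetric argument give (A.3).

Begin by matching $(\mathbb R^A,\mathbb R^B)$, after which $v\le c\epsilon$. Then repeat rounds consisting of Lemma 1 followed by matching. Each round gives $v_{\rm new}\le c(\epsilon+f_{\rm old})$. Each round also strictly reduces $\dim\mathcal J$, because it starts from the projections of $\mathcal J$ and shrinks one of them. When $\mathcal J=0$, both subspaces are zero.

Every $(u,\tilde u)\in\mathcal J$ extends to a null vector of $Z$ in $u-\tilde u+\mathbb R^C$. Hence initially

$$\dim\mathcal J\le|S\cup T|-\operatorname{rank}Z_{S\cup T}.$$

If the right side is at most $r-1$, we finish within $r-1$ rounds and obtain $\tau^2\le c\,\epsilon^{2^{1-r}}$.

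The only other possibility is that $|S\cup T|=2s-1$, $|S|=|T|=s$ and $\operatorname{rank}Z_{S\cup T}=\rho$. Up to $r$ rounds may then be needed. We show that $f\le c\epsilon$ after the initial matching, so that the first round loses nothing and the same bound follows.

If $\rho\le s$, then $Z\mathbb R^S=Z\mathbb R^T$. The matching changes nothing and $f=0$.

If $\rho>s$, take $R$ as above with $\tilde U=\mathbb R^B$. Then $RF\tilde\Psi=0$, so $\|RF\Psi Z'\|\le c\epsilon$. As $Z$ is injective on $\mathbb R^S$, it follows that $\|RF\Psi\|\le c\epsilon$. The kernel of $RF$ in $\mathbb R^S$ is $\mathbb R^C\oplus U_1$, whence $\|(I-P_1)\Psi\|\le c\epsilon$. The same holds for $\tilde\Psi$, so $f\le c\epsilon$.

**Case (c).** Put $n=\lceil s-\rho/2\rceil=\nu/4$. Choose finitely many realizations $Z^{(l)}$, each of Kruskal rank at least $\rho$, such that the equations $Z^{(l)}NZ^{(l)\prime}=0$ define $\mathcal N$. If $|S\cup T|\le\rho$, they are injective on $\mathbb R^{S\cup T}$ and $\tau^2\le c\epsilon$. Assume that $|S\cup T|>\rho$.

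*Step 1: invariant matrices.* Let $\mathcal L$ be as in Lemma 1 for the pair $(\mathbb R^A,\mathbb R^B)$, and let $\mathcal I$ be its space of first components. Some $\Phi\in\mathcal I$ satisfies

$$\|\Psi-\Phi\|\le c\epsilon. \tag{A.4}$$

Let $V$ and $\tilde V$ be the sums of the ranges of the first and second components of $\mathcal L$. Each $Z^{(l)}$ is injective on $\mathbb R^S$ and on $\mathbb R^T$, so $Z^{(l)}V=Z^{(l)}\tilde V$. This space lies in $Z^{(l)}\mathbb R^S\cap Z^{(l)}\mathbb R^T$, and therefore $\dim V\le2s-\rho\le2n$.

Define isomorphisms $K_l:V\to\tilde V$ by $Z^{(l)}K_l\xi=Z^{(l)}\xi$. A pair in $\mathbb S(V)\times\mathbb S(\tilde V)$ belongs to $\mathcal L$ exactly when $\tilde\Phi=K_l\Phi K_l'$ for all $l$. The group

$$\mathcal G=\{H\in GL(V):H\Phi H'=\Phi\text{ for all }\Phi\in\mathcal I\}$$

thus contains every $K_1^{-1}K_l$, and $\mathcal I$ is exactly the set of $\mathcal G$-invariant elements of $\mathbb S(V)$. If $\Phi\in\mathcal I$ is positive semidefinite, so is its partner $K_1\Phi K_1'$. By identifiability the two are equal, so the range of $\Phi$ lies in $\mathbb R^C$.

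*Step 2: the Lie algebra.* The Lie algebra of $\mathcal G$ is

$$\mathfrak g=\{Y:Y\Phi+\Phi Y'=0\text{ for all }\Phi\in\mathcal I\}.$$

The real Jordan decomposition writes $Y$ as a sum of three commuting parts. One is nilpotent, one is diagonalizable over $\mathbb R$, and one is elliptic, that is, diagonalizable over $\mathbb C$ with imaginary eigenvalues. They induce the Jordan parts of the operator $\Phi\mapsto Y\Phi+\Phi Y'$, and these vanish on its kernel. So all three parts of any $Y\in\mathfrak g$ lie in $\mathfrak g$.

Let $\mathcal Y$ be the set of elements of $\mathfrak g$ that are nilpotent or diagonalizable over $\mathbb R$. Let $V_0$ be their common kernel. Since $\mathcal Y$ is closed under conjugation by $\mathcal G$, the space $V_0$ is $\mathcal G$-invariant. Every element of $\mathfrak g$ is elliptic on $V_0$.

It follows that $-\operatorname{tr}(Y_1Y_2)$ is an invariant inner product on the restriction of $\mathfrak g$ to $V_0$. That algebra is therefore the sum of its center and an ideal with negative definite Killing form. The center consists of commuting elliptic matrices and generates a bounded group. The ideal generates a compact group, by Weyl's theorem that a connected Lie group with negative definite Killing form is compact (Knapp, 2002, Chapter IV). A real algebraic group has finitely many components (Whitney, 1957), so all of $\mathcal G$ is bounded on $V_0$.

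Averaging $HH'$ over the compact closure of this restricted group gives a positive semidefinite element of $\mathcal I$ with range $V_0$. By Step 1, $V_0\subseteq\mathbb R^C$. Taking orthogonal complements,

$$\mathbb R^A\subseteq V^\perp+\sum_{Y\in\mathcal Y}\operatorname{range}Y' , \tag{A.5}$$

where finitely many terms suffice.

*Step 3: variance bounds.* Let $\Phi$ satisfy (A.4). If $\xi\in V^\perp$, then $\xi'\Phi\xi=0$. The same is true if $Y'\xi=\lambda\xi$ with $Y\in\mathfrak g$ and real $\lambda\ne0$. In both cases $\xi'\Psi\xi\le c\epsilon\|\xi\|^2$. Such eigenvectors span the range of $Y'$ when $Y$ is diagonalizable over $\mathbb R$.

Now let $Y\in\mathfrak g$ be nilpotent, fix $\xi_0\in V$, and put $\xi_j=(Y')^j\xi_0$. Then $\xi_{i+1}'\Phi\xi_j=-\xi_i'\Phi\xi_{j+1}$ and $\xi_{2n}=0$. Consequently

$$\xi_j'\Phi\xi_j=-\xi_{j-1}'\Phi\xi_{j+1},\qquad \xi_n'\Phi\xi_n=0 .$$

Put $p_j=\xi_j'\Psi\xi_j+\epsilon$. By (A.4) and the Cauchy-Schwarz inequality for $\Psi$,

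$$p_j^2\le c\,p_{j-1}p_{j+1},\qquad p_0\le c,\qquad p_n\le c\epsilon .$$

The first inequality gives $p_1/p_0\le c\,p_{j+1}/p_j$ for $0\le j<n$. Multiplying these, $p_1^n\le c\,p_0^{n-1}p_n\le c\epsilon$.

Thus $\xi'\Psi\xi\le c\,\epsilon^{1/n}$ on a fixed finite spanning set of the right side of (A.5). Hence $\tau^2\le\Psi_{jj}\le c\,\epsilon^{1/n}$ for $j\in A$, which is (A.2). □

### A.3 Proof of Theorem 2

We return to the notation of Section 5. For each example we verify the rank condition, compute $\mathcal N$ and prove identifiability. We then construct, for small $\eta>0$, bounded positive semidefinite matrices $\Psi,\tilde\Psi$ with supports $\{0\}\cup A$ and $\{0\}\cup B$ such that

$$\text{all active variances are at least }\eta^2/c,\qquad \|\Psi-\tilde\Psi\|_Z\le c\,\eta^{\nu/2}. \tag{A.6}$$

Adding $\eta^{\nu/2}$ to each active variance makes the active blocks nonsingular, if desired.

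This suffices for the theorem. Rescale both matrices to be $\preceq MI$, take $\eta$ to be a suitable multiple of $\tau$, and set $\beta=0$ and $\sigma^2=1$. The Kullback-Leibler divergence $D$ between the two laws of the data is at most $cm\|\Psi-\tilde\Psi\|_Z^2\le cm\tau^\nu$. Any test between two laws has maximal error probability at least $e^{-D}/4$ (Tsybakov, 2009, Theorem 2.2), which gives (4.1).

**Generic bases.** Let $W$ be the $k\times k$ matrix whose columns are either basis. We require that $W$, $W^{-1}$ and $W^{-1}EW$ have no zero entries, for every coordinate projection $E\ne0,I$. Each entry is a rational function of $W$ that is not identically zero, so this holds generically. It has the following consequence, for $A$ and likewise for $B$.

(G1) If the range of a symmetric $A\times A$ matrix is spanned by a nonempty subset of the basis, the matrix has no zero row. If the subset is proper, the matrix is not block diagonal for any nontrivial partition of $A$.

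Indeed, the range of a block diagonal matrix is invariant under some such $E$, whereas $Ea_j$ involves every basis vector.

We shall also use the following fact. If an $r\times(2s-1)$ matrix has no vanishing $r\times r$ minor, then every nonzero combination of its rows has at least $2s-r=\rho+1$ nonzero entries.

**Checking identifiability.** In both examples the elements of $\mathcal N$ will vanish outside the $2k+1$ indices $\{0\}\cup A\cup B$. Suppose that $0\ne N\in\mathcal N$ is a difference of two members of $\mathcal P_s$. Restrict both to these indices, and choose $k$-element sets $L$ and $\tilde L$ disjoint from their respective supports. Semidefiniteness gives three facts.

(F1) $N_{L\tilde L}=0$.

(F2) If $i\in L\cup\tilde L$ and $N_{ii}=0$, then row $i$ of $N$ vanishes. This applies in particular to $i\in L\cap\tilde L$.

(F3) If $\{L,\tilde L\}=\{A,B\}$, then $N_{A0}\in\operatorname{range}N_{AA}$ and $N_{B0}\in\operatorname{range}N_{BB}$.

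We shall contradict them in each example.

#### Example 1

*Rank.* Put $a_0=\tilde a_0=e_0$. Given $g$, the linear forms that vanish on all possible rows are spanned by

$$a_j-\sum_{l=0}^j\binom jl g^{j-l}\tilde a_l,\qquad j=1,\dots,r .$$

At $g=1$ these vectors form an $r\times(2s-1)$ matrix whose column $0$ has entries $-1$ and whose other entries vary freely with the bases. For generic bases, all its $r\times r$ minors are nonzero at $g=1$, and hence for all but finitely many $g$. For such $g$, any $\rho$ coordinates of $z$ are linearly independent polynomials in $(t,\omega)$. Their values at $\rho$ independent points almost surely form a nonsingular matrix.

*The space $\mathcal N$.* For a symmetric polynomial $\phi(t,u)=\sum_{i,j=0}^r\phi_{ij}t^iu^j$, put $\phi^A=\sum\phi_{ij}a_ia_j'$ and $\phi^B=\sum\phi_{ij}\tilde a_i\tilde a_j'$. We claim that

$$\mathcal N=\Big\{\phi^A-\phi^B:\ \phi=\sum_{1\le l\le r/2}c_l(t-u)^{2l}\Big\}. \tag{A.7}$$

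These matrices clearly lie in $\mathcal N$. Conversely, the bilinear form of any $N\in\mathcal N$ vanishes identically on two rows of the same subject. The coordinates $1,(t+g)^j,t^j,\omega$ are linearly independent polynomials in $(g,t,\omega)$, so $N$ has no term involving $\omega$.

Take the two rows equal, and regard $t+g$ and $t$ as independent variables. This shows that $N$ has no term $x_i\tilde x_j$ with $i,j\ge1$. So $N=\phi^A-\psi^B$, where $\phi(t+g,u+g)=\psi(t,u)$ identically. Therefore $\phi=\psi$ is an even polynomial in $t-u$. Its constant term cancels, which proves (A.7).

*Identifiability.* Let $l$ be the largest index with $c_l\ne0$. Then $\phi_{ij}$ is zero for $i+j>2l$ and nonzero for $i+j=2l$. So $N_{AA}$ has range spanned by $a_1,\dots,a_{2l-1}$, while $N_{A0}$ involves $a_{2l}$. The same holds for $B$.

By (G1), $N$ has no zero row, so $L$ and $\tilde L$ are disjoint and omit exactly one index. One of $A$ and $B$, say $B$, is then contained in $L\cup\tilde L$. By (F1) and (G1), $B$ equals one of the two sets. The other set cannot contain $0$, because $N_{B0}\ne0$, so it equals $A$. This contradicts (F3).

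*The two matrices.* Let $\cos_r$ and $\sin_r$ be the Taylor polynomials of degree at most $r$, and put

$$\phi(t,u)=\cos_r(\eta t)\cos_r(\eta u)+\sin_r(\eta t)\sin_r(\eta u).$$

The matrices $\Psi=\phi^A$ and $\tilde\Psi=\phi^B$ are positive semidefinite. Their intercept variance is 1. Their other active variances have exact order $\eta^2$, since $a_1$ and $\tilde a_1$ have no zero entries on $A$ and $B$.

All terms of $\phi$ have even total degree, and those of degree at most $r$ agree with $\cos\eta(t-u)$. The least even integer above $r$ is $\nu/2$. By (A.7), $\Psi-\tilde\Psi$ is within $c\,\eta^{\nu/2}$ of $\mathcal N$, which proves (A.6).

#### Example 2

*Rank.* The null space of the first $2s-1$ columns of $Z^*$ is spanned by the $r$ vectors $e_0+a_j-\tilde a_j$. Arrange these as rows and choose any $r$ columns. If $h<r$, there are $r-k$ rows using only $A$, and at least $r-k$ of the chosen columns lie in $\{0\}\cup A$. The same holds for $B$. Any set of rows not confined to one of these two kinds reaches every column.

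By Hall's theorem, the expansion of the minor contains a nonzero term. Distinct permutations give distinct monomials in the entries of the bases, so the minor is generically nonzero. Hence $Z^*$ has Kruskal rank $\rho$. In particular its column $0$ is nonzero, so its rows can be chosen with $z_0=1$.

*The space $\mathcal N$.* Identify symmetric matrices with quadratic forms. We claim that $\mathcal N$ is spanned by

$$Q_j=u_jw_j-z_0u_{j+1},\qquad j=1,\dots,r-1 .$$

Each $Q_j$ vanishes on the row space of $Z^*$ and on the rows satisfying (5.1), so $Q_j\in\mathcal N$.

For the converse, set $z_0=1$ and use the coordinates $u_1,\dots,u_r,w_1,\dots,w_h,\omega$. For $j>h$ we have $w_j=\pm(u_j-2)$. Take an element of $\mathcal N$, and subtract multiples of $Q_{r-1},\dots,Q_1$ in turn to remove its linear terms in $u_r,\dots,u_2$. Let $\zeta$ range over $w_1,\dots,w_h,\omega$. What remains is a combination of three kinds of terms:

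1. monomials of degree at most two in the $\zeta$;
2. $u_1$ and the products $u_j\zeta$;
3. the products $u_iu_j$ with $i\le j$.

Substitute (5.1). Each $u_j$ becomes a polynomial in the free variables with a unique monomial $\pi_j$ of highest degree. Here $\pi_1=u_1$, $\pi_{j+1}=\pi_jw_j$ for $j\le h$, and $\pi_{j+1}=\pi_j^2$ for $j>h$. We check that all the terms have distinct leading monomials.

Only terms of the first kind are free of $u_1$. Within the second kind, the total degree determines $j$, and then $\zeta$ is determined. Within the third kind, $\pi_i\pi_j$ differs from every product with a smaller maximal index. If $j\le h+1$ it contains $w_{j-1}$ and they do not, and if $j>h+1$ it has a higher power of $u_1$.

Finally, $\pi_i\pi_j$ is free of $\omega$, and its exponent of $u_1$ is at least two and at least every other exponent. If $\pi_j\zeta$ is divisible by $u_1^2$, then $\pi_j$ is a power of $u_1w_1\cdots w_h$, so $\pi_j\zeta$ lacks one of these properties. The terms are therefore linearly independent, the remainder is zero, and the claim follows.

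*Identifiability.* If $r=1$, then $\mathcal N=\{0\}$. Let $r\ge2$, so that $k\ge2$, and let $N=\sum c_jQ_j\ne0$. Put $c_0=c_r=0$ and $\chi_j=1\{j\le h\}$. Then

$$N=\sum_jc_j(x_j^2-\tilde x_j^2)+z_0\sum_j\{(\chi_jc_j-c_{j-1})x_j+(\chi_jc_j+c_{j-1})\tilde x_j\}+z_0^2\sum_j(\mu_j-1)c_j . \tag{A.8}$$

Let $j$ be the last index with $c_j\ne0$. Level $j+1$ then appears in $N_{A0}$ or $N_{B0}$, but not in the corresponding diagonal block. So the conclusion of (F3) fails, and $\{L,\tilde L\}\ne\{A,B\}$. Row $0$ is nonzero, so by (F2) we may assume $0\notin L$.

Let $c^A$ collect the $c_j$, $j<r$, of the levels using $A$, and define $c^B$ similarly. In the basis $(\tilde a_j)$, the vector $2N_{B0}$ has coordinates $c_j+c_{j-1}$ for $j\le h$, and $c_{j-1}$ at levels using only $B$. Every level using only $A$ is followed by one using only $B$. Thus $N_{B0}$ is an injective linear function of $c^A$. In the same way, $N_{A0}$ is an injective linear function of $c^B$. For generic bases we then have:

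(G2) If $i\in A$ and $k$ of the $2k$ entries $(N_{il})_{l\in A}$, $(N_{0l})_{l\in B}$ vanish, then $c^A=0$. The same holds with $A$ and $B$ exchanged.

To see this, set the $i$th entry of every basis vector of $\mathbb R^A$ to 1. Then $N_{ii}$ is a nonzero linear functional of $c^A$. Each of the other listed entries can be made an arbitrary functional, by choosing the $l$th entries of the basis vectors. Since $c^A$ has at most $k$ coordinates, the relevant determinants are nonzero polynomials in the bases, which proves (G2).

Suppose first that $c^B=0$, so that $c_1=0$ and $c^A\ne0$. Then $N_{BB}=0$, and (F2) gives $N_{0l}=0$ for $l\in B\cap(L\cup\tilde L)$. If $\tilde L$ contained some $i\in A$, the $k$ entries in (G2) indexed by $L$ would vanish, which is impossible. Hence $\tilde L\subseteq\{0\}\cup B$, and the nonzero vector $N_{B0}$ is a multiple of a coordinate vector. Its coordinate on $\tilde a_1$ is $c_1/2=0$, although $W^{-1}$ has no zero entry. This is a contradiction, and the case $c^A=0$ is symmetric.

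Suppose now that $c^A$ and $c^B$ are both nonzero. By (G1), $N$ has no zero row, so $L\cap\tilde L=\emptyset$. If $0\in\tilde L$, then (F1) contradicts (G2) for any other $i\in\tilde L$. Hence $L\cup\tilde L=A\cup B$. Level $r$ uses $B$ and $c_r=0$, so the range of $N_{BB}$ is spanned by a proper nonempty subset of the basis. By (F1) and (G1), $B$ equals $L$ or $\tilde L$. Then $\{L,\tilde L\}=\{A,B\}$, which was excluded. The design is identifiable.

*The two matrices.* Let $0<\eta\le1$ and $\lambda_j=\eta^{2^j}$, and take $c_j=\lambda_j$ for $1\le j<r$ in (A.8). Let $\Psi$ be the sum of the terms of (A.8) not involving any $\tilde x_j$, plus $\lambda_rx_r^2+3rz_0^2$. Let $\tilde\Psi$ be minus the sum of the other terms, plus $\lambda_r\tilde x_r^2+3rz_0^2$.

In $\Psi$, the variable $x_j$ occurs as $\lambda_jx_j^2+\gamma_jz_0x_j$. Since $\lambda_{j-1}=\sqrt{\lambda_j}$, we have $|\gamma_j|\le2\sqrt{\lambda_j}$, so this expression is at least $-z_0^2$. The coefficient of $z_0^2$ is at least $3r-2(r-1)=r+2$. Hence $\Psi\succeq0$, and similarly $\tilde\Psi\succeq0$.

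Level 1 contributes a fixed positive multiple of $\eta^2$ to each variance in $A$ and in $B$, respectively. Finally,

$$\Psi-\tilde\Psi=N+\lambda_r(x_r^2-\tilde x_r^2),\qquad \lambda_r=\eta^{2^r}=\eta^{\nu/2}.$$

This proves (A.6) and completes the proof. □

### A.4 Proof of Theorem 3

Minimize (3.1) over the restricted parameter set, for which (A.1) still holds. Take two admissible matrices with different supports, and apply Lemma 1 once to $(\mathbb R^A,\mathbb R^B)$ in the notation of Appendix A.2. Its proof does not require all of $A$, $B$ and $C$ to be nonempty. The resulting pair omits a unit direction from $\mathbb R^S$ or $\mathbb R^T$, so the eigenvalue bound gives $\tau^2\le v\le c\epsilon$. Thus $m\tau_m^4\to\infty$ is sufficient. It is necessary by the two-point bound of Appendix A.3, applied to $\Psi=0$ and $\tilde\Psi=\tau^2e_1e_1'$. □
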